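# Reconstructing Strata from a Determinantal Sample: A Dimension-Free Transport Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stratified sampling and determinantal point processes (DPPs) are two ways to reduce the variance of a mini-batch gradient. We show that every projection DPP carries a stratification. First, for any orthonormal basis $v_1,\dots,v_b$ of the range of its kernel $K$, the sampled points can be labeled so that the $j$-th has law exactly $|v_j|^2$. Second, in every metric space and for every $p\ge1$, the sample $S$ and its intensity $\pi$ satisfy
$$\mathbb E\,W_p^p(\delta_S,\pi)\le C_p\sum_{i,j}|K_{ij}|^2\,d(i,j)^p,$$
where $C_p$ depends only on $p$ and $C_1=2$. For $p=2$ in Euclidean space, the variance of the sum of the points thus controls their optimal matching cost, with no dependence on the dimension or the number of points. Consequently, every projection DPP can be replaced by random strata with the same batch size and expected counts, losing at most a universal factor in variance for all objectives at once. The transport inequality fails for general negatively correlated samplers. Our proof applies the maximum principle to a vector of minors.

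## 1 Introduction

The progress of mini-batch stochastic gradient descent (SGD) is limited by the variance of its gradient estimate. At a fixed batch size, one can lower this variance by preventing similar examples from appearing together.

One way to do so is *stratified sampling*. Zhao and Zhang [2014] cluster the training examples once and sample from each cluster. Liu *et al.* [2020] cluster the gradients instead. They bound the variance by a $k$-means objective and rebuild the strata as the gradients move. Their guarantee for finding good strata assumes that the gradients form well-separated clusters.

A second line of work uses *repulsive point processes* [Zhang *et al.*, 2017; Zhang *et al.*, 2019]. DPPs built from projection kernels have provably small variance on regular data [Bardenet *et al.*, 2021; Tran *et al.*, 2026]. Liu *et al.* describe repulsive samplers as a generalization of stratification in which strata may overlap. We ask whether this description can be made into a theorem. Does a DPP have strata, and does small determinantal variance force a small $k$-means objective?

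These are questions about optimal transport. A plan that moves a sample of $b$ points onto its intensity divides the intensity into $b$ strata of unit mass, and its quadratic cost bounds their variance. Independent points in the plane lose a logarithmic factor in such matchings [Ajtai *et al.*, 1984]. This factor disappears for the Ginibre ensemble [Jalowy, 2023] and for DPPs on spheres and tori [Borda *et al.*, 2024]. Recent work treats stationary hyperuniform processes [Lachièze-Rey and Yogeshwaran, 2024; Butez *et al.*, 2024; Huesmann and Leblé, 2024] and $p$-Wasserstein distances on compact manifolds [arXiv:2612.29069, 2026]. These results use the geometry of the ambient space. A cloud of gradients has no such structure, and we know of no earlier bound that covers every projection kernel and every metric.

Our contributions are the following.

- **An exact stratification** (Theorem 4). A projection DPP consists of one draw from each distribution $|v_j|^2$, for any orthonormal basis of its range. The draws are dependent. Lyons [2003] asked whether an orthogonal decomposition of the range always yields a decomposition of the sample into disjoint determinantal pieces. Theorem 4 gives one for every decomposition into lines. Related results are Kostlan's [1992] description of the Ginibre moduli and the one-point couplings of Lyons [2003] and Møller and O'Reilly [2021].
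- **A universal transport inequality** (Theorems 6 and 10). This is our main result. It assumes no stationarity, smoothness, dimension bound or cluster separation. For each $p$, a single transport rule works for all metrics.
- **Strata that match any projection DPP** (Theorem 11). They use exactly the same batch size and expected counts.
- **A limit of second-moment methods** (Proposition 14). Pairwise negative correlation does not imply the transport inequality.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\delta_S=\sum_{i\in S}\delta_i$ and $H_b=\sum_{t=1}^b1/t$. Metrics may vanish on distinct points. For measures $\alpha,\beta$ of equal mass, $W_p^p(\alpha,\beta)$ is the minimum of $\sum_{i,j}\gamma(i,j)d(i,j)^p$ over *plans* $\gamma\ge0$ with marginals $\alpha$ and $\beta$. Masses are not normalized.

## 2 Preliminaries

We minimize $f(\mathbf w)=\frac1n\sum_i f_i(\mathbf w)$ over a closed convex set $\Omega$. Fix a batch size $b$ and expected counts $\pi_i>0$ with $\sum_i\pi_i=b$. Put
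$$\mathbf y_i=\frac{\nabla f_i(\mathbf w)}{n\pi_i}.$$
The sum of the $\mathbf y_i$ over any random batch with these expected counts is an unbiased estimate of $\nabla f(\mathbf w)$. Its variance is its mean squared Euclidean error.

### 2.1 Stratified Sampling for Mini-batch SGD

A *stratification* of $\pi$ is a list of probability vectors $q_1,\dots,q_b$ with $\sum_kq_k=\pi$. We draw one index from each, independently. With $\bar{\mathbf y}_k=\sum_jq_k(j)\mathbf y_j$, the variance is
$$V_{\rm str}(\mathbf w)=\sum_{k=1}^b\sum_jq_k(j)\|\mathbf y_j-\bar{\mathbf y}_k\|^2.\tag{1}$$
If the $q_k$ are uniform on disjoint sets of size $n/b$, then (1) is exactly the $k$-means surrogate of Liu *et al.* [2020, Eq. (8)] with $b$ strata.

### 2.2 Determinantal Sampling for Mini-batch SGD

For a complex $N\times m$ matrix $U$, let $P(U)=(\det U_A)_{|A|=m}$ be its vector of maximal minors. The Cauchy–Binet formula and Hadamard's inequality give
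$$\langle P(U),P(V)\rangle=\det(V^*U),\qquad \|P(U)\|^2\le\prod_{j=1}^m\sum_i|U_{ij}|^2.\tag{2}$$

If $V$ has orthonormal columns, then $\Pr(A)=|\det V_A|^2$ defines the *projection DPP* with kernel $K=VV^*$. We use the following standard facts [Lyons, 2003; Hough *et al.*, 2006]. The law is determined by $\Pr(I\subseteq A)=\det K_{I,I}$. The complement of a sample has kernel $I-K$. A block-diagonal kernel gives independent samples on its blocks.

From now on, $K$ is an $n\times n$ orthogonal projection of rank $b$, $S$ is a sample from its DPP, and $\pi_i=K_{ii}$. Indices with $\pi_i=0$ have zero rows and may be deleted. Since $K^2=K\succeq0$,
$$\sum_j|K_{ij}|^2=\pi_i,\qquad |K_{ij}|^2\le\pi_i\pi_j.\tag{3}$$
Define the *energy*
$$\mathcal E_p(d)=\sum_{i,j}|K_{ij}|^2d(i,j)^p,$$
and let $V_{\rm dpp}(\mathbf w)$ be the variance of $\sum_{i\in S}\mathbf y_i$.

## 3 Method

### 3.1 Constructing Strata

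We use one determinantal sample as a set of centers and assign the intensity to them.

> **Algorithm 1: Stratifying by Transport**
>
> **Input:** kernel $K$, metric $d$.
> 1. Draw $S$ from the DPP with kernel $K$.
> 2. Compute a plan $\gamma$ from $\delta_S$ to $\pi$ that is optimal for the cost $d^2$.
> 3. Return the strata $q_x=\gamma(x,\cdot)$, $x\in S$.

**Proposition 1.** *Let $d(i,j)=\|\mathbf y_i-\mathbf y_j\|$. Then $V_{\rm dpp}=\frac12\mathcal E_2(d)$. The rows of any plan $\gamma$ from $\delta_S$ to $\pi$ form a stratification with*
$$V_{\rm str}\le\sum_{x,j}\gamma(x,j)d(x,j)^2.$$

*Proof.* The indicators of distinct indices $i,j$ have covariance $-|K_{ij}|^2$. By (3), the indicator of $i$ has variance $\sum_{j\ne i}|K_{ij}|^2$. Expanding the variance gives the first claim. For the second, replace the mean of $q_x$ in (1) by $\mathbf y_x$, which can only increase the sum. ∎

It therefore suffices to bound the expected transport cost by the energy.

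### 3.2 Reconstructing Strata without Gradients

If a logarithmic loss is acceptable, the usual sequential DPP sampler already supplies a plan. Start with $K_0=K$. For $t=1,\dots,b$, choose $x_t$ with probability proportional to the diagonal of $K_{t-1}$, and set
$$v_t=\frac{K_{t-1}(\cdot,x_t)}{\sqrt{K_{t-1}(x_t,x_t)}},\qquad K_t=K_{t-1}-v_tv_t^*.$$
Each $K_t$ is a projection of rank $b-t$, and $\{x_1,\dots,x_b\}$ has the law of $S$ [Hough *et al.*, 2006]. Since $K=\sum_tv_tv_t^*$, the formula $\gamma(x_t,j)=|v_t(j)|^2$ defines a plan from $\delta_S$ to $\pi$.

**Proposition 2.** *These strata satisfy $\mathbb E\,V_{\rm str}(\mathbf w)\le2H_b\,V_{\rm dpp}(\mathbf w)$ for every $\mathbf w$.*

*Proof.* Condition on $x_1,\dots,x_{t-1}$. The remaining points form the DPP with kernel $K_{t-1}$. Let $\Gamma_t$ be the conditional variance of $\sum_{i\in S}\mathbf y_i$. By Proposition 1, the conditional expected cost of row $x_t$ is $2\Gamma_t/(b-t+1)$. The law of total variance gives $\mathbb E\,\Gamma_t\le V_{\rm dpp}$. Sum over $t$. ∎

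The next section removes the factor $H_b$ and treats arbitrary metrics and exponents.

## 4 Theoretical Analysis

### 4.1 A Determinantal Sample Is a Stratified Sample

Let $V$ be an $N\times m$ matrix with orthonormal columns. A *labeling* of an $m$-set $A$ of rows is a bijection $\sigma:[m]\to A$ with $V_{\sigma(j),j}\ne0$ for all $j$. Every set of positive probability has one.

Suppose that we multiply each entry of $V$ by an exponential that records its cost. Then each minor decays at least as fast as its cheapest labeling, as in algebraic matching algorithms [Mulmuley *et al.*, 1987]. The following form of the boundary Schwarz lemma bounds the average of these decay rates.

**Lemma 3.** *Let $F(s)=(F_A(s))_A$ be a finite vector with $\|F(0)\|=1$. Suppose that each $F_A$ is a finite linear combination of functions $e^{-\lambda s}$ with real $\lambda\ge\omega_A$. Suppose also that, for finitely many $\beta_r,\lambda_r\ge0$,*
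$$\|F(\mathrm i\theta)\|\le\exp\Big(\sum_r\beta_r\,|1-e^{-\mathrm i\theta\lambda_r}|^2\Big)\quad\text{for all }\theta\in\mathbb R.\tag{4}$$
*Then*
$$\sum_A|F_A(0)|^2\omega_A\le-\operatorname{Re}\langle F'(0),F(0)\rangle+2\sum_r\beta_r\lambda_r.$$

*Proof.* Consider the entire function
$$G(s)=\exp\Big(-2\sum_r\beta_r(1-e^{-\lambda_rs})\Big)\sum_A\overline{F_A(0)}\,e^{\omega_As}F_A(s).$$
It is bounded on $\operatorname{Re}s\ge0$, and $G(0)=1$.

We have $|1-e^{-\mathrm i\theta\lambda}|^2=2\operatorname{Re}(1-e^{-\mathrm i\theta\lambda})$. Hence (4) and Cauchy–Schwarz give $|G|\le1$ on the imaginary axis. By the maximum principle for bounded analytic functions on a half-plane, $|G(s)|\le1$ for real $s\ge0$. Therefore $\operatorname{Re}G'(0)\le0$, which is the claim. ∎

**Theorem 4.** *Let $V$ have orthonormal columns. There are random, distinct rows $X_1,\dots,X_m$ such that $\{X_1,\dots,X_m\}$ is the DPP with kernel $VV^*$ and*
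$$\Pr(X_j=i)=|V_{ij}|^2\quad\text{for all }i,j.$$

*Proof.* Fix arbitrary real costs $c_{ij}$. Let $\omega_A$ be the minimum of $\sum_jc_{\sigma(j),j}$ over labelings of $A$. Sets with no labeling are omitted, since their minors below vanish identically.

Put $V(s)_{ij}=V_{ij}e^{-sc_{ij}}$ and $F(s)=P(V(s))$. By the Leibniz formula, every exponent in $F_A$ is at least $\omega_A$. The columns of $V(\mathrm i\theta)$ are unit vectors, so (2) gives $\|F(\mathrm i\theta)\|\le1$. Differentiating $\det(V^*V(s))$ at zero gives
$$-\langle F'(0),F(0)\rangle=-\operatorname{tr}(V^*V'(0))=\sum_{i,j}|V_{ij}|^2c_{ij}.$$
Lemma 3 now yields
$$\mathbb E\,\omega_A\le\sum_{i,j}|V_{ij}|^2c_{ij}.\tag{5}$$

Consider all randomized rules for labeling the sample. Their matrices $(\Pr(\sigma(j)=i))_{i,j}$ form a polytope, and the minimum of the linear functional $c$ on this polytope is $\mathbb E\,\omega_A$. By (5), no linear functional separates $(|V_{ij}|^2)_{i,j}$ from the polytope. So this matrix belongs to it. ∎

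### 4.2 Transport with Linear Cost

Theorem 4 gives cheap transport when the range of $K$ has a localized orthonormal basis. There are topological obstructions to such bases [Monaco *et al.*, 2018]. We avoid them by adjoining the complementary process. Define
$$\widehat V=\begin{pmatrix}K\\ I-K\end{pmatrix}.\tag{6}$$
Its rows form two copies of $[n]$. For a labeling $\sigma$, let $\bar\sigma(j)\in[n]$ be the index underlying the row $\sigma(j)$.

**Lemma 5.** *The columns of $\widehat V$ are orthonormal. Its DPP consists of a set $S'$ in the first copy and $[n]\setminus S$ in the second, where $S$ and $S'$ are independent with kernel $K$. Every labeling satisfies*
$$\delta_S-\delta_{S'}=\sum_{j=1}^n(\delta_j-\delta_{\bar\sigma(j)}).\tag{7}$$

*Proof.* We have $\widehat V^*\widehat V=I$ and $\widehat V\widehat V^*=\operatorname{diag}(K,I-K)$. The facts in Section 2.2 identify the law. Since $\sigma$ is a bijection onto the sample, $\sum_j\delta_{\bar\sigma(j)}=\delta_{S'}+\delta_{[n]}-\delta_S$. ∎

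**Theorem 6.** *For every metric $d$,*
$$\mathbb E\,W_1(\delta_S,\pi)\le\mathbb E\,W_1(\delta_S,\delta_{S'})\le2\,\mathcal E_1(d).$$

*Proof.* The first inequality follows from convexity, since $\mathbb E[\delta_{S'}\mid S]=\pi$. For the second, apply Theorem 4 to $\widehat V$. It gives a labeling with $\Pr(\bar\sigma(j)=i)=2|K_{ij}|^2$ for $i\ne j$. Testing (7) against 1-Lipschitz functions gives $W_1(\delta_S,\delta_{S'})\le\sum_jd(j,\bar\sigma(j))$. Take expectations. ∎

### 4.3 Transport with Convex Cost

Identity (7) describes a flow whose edges may join into long paths. For $p>1$, such a path can cost more than the sum of its edges. We handle this in three steps. We control congestion in the flow, group the indices into cells of constant mass, and convert the flow into a plan.

For $q\ge1$, define the finite constant
$$\kappa_q=1+\frac12\sum_{t\ge2}t^q\,(4e/t)^{t/2}.$$

**Lemma 7.** *Let $V$ be an $N\times m$ matrix with orthonormal columns. Take disjoint sets $B$ of its entries, called blocks, with*
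$$a_B:=\sum_{(i,j)\in B}|V_{ij}|^2\le4.$$
*Let $\tau_B(\sigma)$ count the $j$ with $(\sigma(j),j)\in B$. For all prices $D_B\ge0$ and all $q\ge1$,*
$$\mathbb E\min_\sigma\sum_BD_B\,\tau_B(\sigma)^q\le\kappa_q\sum_Ba_BD_B,$$
*where $\sigma$ ranges over labelings of the sample.*

*Proof.* Blocks with $a_B=0$ are never used, so we discard them. Let $V[z]$ be obtained by multiplying the entries of each block $B$ by $z_B\in\mathbb C$. By (2) and the inequality $x\le e^{x-1}$,
$$\|P(V[z])\|\le\prod_Be^{a_B(|z_B|^2-1)/2}.\tag{8}$$

For integers $0\le t\le m$, put $\lambda_{B,t}=D_B(t^q-t)\ge0$ and
$$g_B(s,t)=e^{-sD_Bt}\Big(1-\big(1-e^{-s\lambda_{B,t}}\big)^2\Big).$$
We will apply Lemma 3 to
$$F_A(s)=\sum_\sigma\operatorname{sgn}(\sigma)\prod_jV_{\sigma(j),j}\prod_Bg_B(s,\tau_B(\sigma)),$$
where the sum is over labelings of $A$, with the signs of the Leibniz formula.

*Exponents.* Expanding the square gives
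$$g_B(s,t)=2e^{-sD_Bt^q}-e^{-s(D_Bt^q+\lambda_{B,t})}.$$
So we may take $\omega_A=\min_\sigma\sum_BD_B\tau_B(\sigma)^q$.

*Behavior at zero.* The functions $g_B(s,t)$ and $e^{-sD_Bt}$ have the same value and derivative at $s=0$. Hence $F(0)=P(V)$. The derivative computation in Theorem 4 gives
$$-\langle F'(0),F(0)\rangle=\sum_Ba_BD_B.$$

*The imaginary axis.* Fix $\theta$. Let $\mu_{B,t}$ be the uniform probability measure on the circle $|z|=\sqrt{t/a_B}$. Define the complex measure
$$\nu_B(dz)=\delta_{e^{-\mathrm i\theta D_B}}(dz)-\sum_{t=2}^me^{-\mathrm i\theta D_Bt}\big(1-e^{-\mathrm i\theta\lambda_{B,t}}\big)^2z^{-t}\mu_{B,t}(dz).$$
We have $\int z^{\tau-t}\,d\mu_{B,t}=\mathbf 1\{\tau=t\}$ and $\lambda_{B,0}=\lambda_{B,1}=0$. Thus $\int z^\tau d\nu_B=g_B(\mathrm i\theta,\tau)$ for $0\le\tau\le m$. It follows that
$$F(\mathrm i\theta)=\int P(V[z])\prod_B\nu_B(dz_B).$$
Put $\beta_{B,t}=(ea_B/t)^{t/2}$. The triangle inequality and (8) give
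$$\|F(\mathrm i\theta)\|\le\prod_B\Big(1+\sum_{t=2}^m\beta_{B,t}\,|1-e^{-\mathrm i\theta\lambda_{B,t}}|^2\Big),$$
which implies (4).

Lemma 3 therefore yields
$$\mathbb E\,\omega_A\le\sum_Ba_BD_B+2\sum_B\sum_{t=2}^m\beta_{B,t}D_Bt^q.$$
For $t\ge2$ and $a_B\le4$, we have $\beta_{B,t}\le(a_B/4)(4e/t)^{t/2}$. This proves the lemma. ∎

The next lemma uses the filtering step of $k$-median rounding [Charikar *et al.*, 2002].

**Lemma 8.** *For every metric $d$ and $p\ge1$, there is a partition of $[n]$ into cells $U$ with $\frac12\le\pi(U)\le2$, and a map $h:[n]\to[n]$ that is constant on cells, such that*
$$\sum_i\pi_i\,d(i,h(i))^p\le4^p\,\mathcal E_p(d).$$

*Proof.* Define $r_i\ge0$ by $\pi_ir_i^p=2\sum_j|K_{ij}|^2d(i,j)^p$. By Markov's inequality, the probability vector $(|K_{ij}|^2/\pi_i)_j$ gives mass at least $\frac12$ to the closed ball of radius $r_i$ about $i$. By (3), so does $\pi$.

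Scan the indices in nondecreasing order of $r_i$. Make $i$ a center unless an earlier center lies within distance $2r_i$. Let $h(i)$ be a nearest center. Then $d(i,h(i))\le2r_i$, so the sum in the statement is at most $2^{p+1}\mathcal E_p(d)\le4^p\mathcal E_p(d)$.

Distinct centers $x,x'$ satisfy $d(x,x')>2\max(r_x,r_{x'})$. Hence $h^{-1}(x)$ contains the ball of radius $r_x$ about $x$ and has mass at least $\frac12$. Since every $\pi_i\le1$, we can split $h^{-1}(x)$ greedily into one or more groups of mass in $[\frac12,\frac32)$ and a remainder of mass less than $\frac12$. Merge the remainder into one of the groups. ∎

The last step is a discrete analogue of the comparison between Wasserstein and negative Sobolev norms [Peyre, 2018].

**Lemma 9.** *Partition $[n]$ into cells of $\pi$-mass at least $\frac12$, and let $\rho$ be a metric that vanishes within cells. Choose any labeling $\sigma$ of the sample in Lemma 5, and put*
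$$\ell_U=\sum_{j\in U}\rho(j,\bar\sigma(j)).$$
*Then the transport cost $W^p_{p,\rho}$ for the metric $\rho$ satisfies*
$$\mathbb E\,W_{p,\rho}^p(\delta_S,\pi)\le2(5p)^{p-1}\,\mathbb E\sum_U\ell_U^p.$$

*Proof.* Fix $S$. Let $\gamma$ be an optimal plan and $Q$ its cost. Linear programming duality gives potentials with
$$\psi(x)-\phi(j)\le\rho(x,j)^p\qquad(x\in S,\ j\in[n]),$$
with equality on the support of $\gamma$. Every $j$ receives mass, so $\phi(j)=\max_{x\in S}(\psi(x)-\rho(x,j)^p)$. Thus $\phi$ is constant on cells, and $\psi\le\phi$ on $S$. By independence and (7),
$$Q\le\langle\phi,\delta_S-\pi\rangle=\mathbb E\Big[\sum_j\big(\phi(j)-\phi(\bar\sigma(j))\big)\,\Big|\,S\Big].\tag{9}$$

For each cell $U$, choose a pair $(x,j_0)$ in the support of $\gamma$ with $j_0\in U$ and with $r_U:=\rho(x,j_0)$ minimal. Since $\pi(U)\ge\frac12$, we have $\sum_Ur_U^p\le2Q$. For $j\in U$ and any $i$,
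$$\phi(j)=\psi(x)-r_U^p,\qquad\phi(i)\ge\psi(x)-(r_U+\rho(j,i))^p.$$
The function $u\mapsto(r_U+u)^p-r_U^p$ is convex and vanishes at zero, so it is superadditive on $u\ge0$. The contribution of $U$ to the sum in (9) is therefore at most $(r_U+\ell_U)^p-r_U^p$.

Take $\eta=1/(5p)$, so that $(1-\eta)^{p-1}\ge\frac45$. By convexity,
$$(r+\ell)^p\le(1-\eta)^{1-p}r^p+\eta^{1-p}\ell^p\le\tfrac54r^p+(5p)^{p-1}\ell^p.$$
Hence $Q\le\frac12Q+(5p)^{p-1}\mathbb E[\sum_U\ell_U^p\mid S]$. Rearrange and take expectations. ∎

**Theorem 10.** *For every $p\ge1$ there is a constant $C_p$ such that, for every orthogonal projection $K$ and every metric $d$,*
$$\mathbb E\,W_p^p(\delta_S,\pi)\le C_p\sum_{i,j}|K_{ij}|^2d(i,j)^p.\tag{10}$$
*Moreover, there is a rule $S\mapsto\gamma_S$, depending only on $K$ and $p$, whose plans from $\delta_S$ to $\pi$ satisfy*
$$\mathbb E\sum_{x,j}\gamma_S(x,j)\,d(x,j)^p\le C_p\,\mathcal E_p(d)\quad\text{for all metrics }d.\tag{11}$$
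*One may take $C_1=2$ and, in general, $C_p=\big(8+360\,p\,\kappa_{2p}^{1/p}\big)^p$.*

*Proof.* Theorem 6 gives (10) with $C_1=2$. For general $p$, write $\mathcal E=\mathcal E_p(d)$. Take the cells and the map $h$ of Lemma 8, and put $\rho(i,j)=d(h(i),h(j))$. Then
$$|\rho(i,j)-d(i,j)|\le d(i,h(i))+d(j,h(j)).\tag{12}$$
The measure $(|K_{ij}|^2)_{i,j}$ has both marginals equal to $\pi$. Minkowski's inequality and Lemma 8 thus give $\mathcal E_p(\rho)\le9^p\mathcal E$.

*Blocks.* For a cell $U$ and an integer $k$, let $B(U,k)$ consist of the entries of $\widehat V$ whose column $j$ lies in $U$ and whose underlying row index $i$ satisfies
$$2^{k-1}<\rho(i,j)\le2^k.$$
Only finitely many blocks are nonempty. Their entries have $i\ne j$, so they have modulus $|K_{ij}|$ in both copies. Consequently
$$a_{B(U,k)}\le2\pi(U)\le4,\qquad\sum_{U,k}2^{kp}a_{B(U,k)}\le2^{p+1}\mathcal E_p(\rho).$$
Apply Lemma 7 with prices $2^{kp}$ and $q=2p$. It gives a labeling whose block counts $\tau_{U,k}$ satisfy
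$$\mathbb E\sum_{U,k}\big(2^k\tau_{U,k}^2\big)^p\le2\cdot18^p\,\kappa_{2p}\,\mathcal E.\tag{13}$$

*Summing the scales.* Put $M_U=\max_k2^k\tau_{U,k}^2$. The counts are integers, so $\tau_{U,k}\ne0$ implies $2^k\le M_U$. Therefore
$$\ell_U\le\sum_k2^k\tau_{U,k}\le\sum_{k:\,2^k\le M_U}\sqrt{2^kM_U}\le4M_U.$$
Together with Lemma 9 and (13), this gives
$$\mathbb E\,W_{p,\rho}^p(\delta_S,\pi)\le4(5p)^{p-1}72^p\kappa_{2p}\,\mathcal E\le(360p)^p\kappa_{2p}\,\mathcal E.$$

*Returning to $d$.* Average the $\rho$-optimal plan over $S$. The result has both marginals equal to $\pi$. Applying Minkowski's inequality to (12) under this measure gives
$$\big(\mathbb E\,W_p^p(\delta_S,\pi)\big)^{1/p}\le\big(360\,p\,\kappa_{2p}^{1/p}+8\big)\mathcal E^{1/p}.$$
This proves (10).

*One rule for all metrics.* The matrices $(d(i,j)^p)_{i,j}$ form a closed convex cone, because $(d_1^p+d_2^p)^{1/p}$ is a metric whenever $d_1$ and $d_2$ are. Let $\mathcal C$ be its compact slice on which the entries sum to one. The averaged plans $\bar\gamma=\mathbb E\,\gamma_S$, over all rules, form a compact convex set $\mathcal G$. Inequality (10) says that
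$$\max_{c\in\mathcal C}\ \min_{\bar\gamma\in\mathcal G}\ \sum_{i,j}c_{ij}\big(\bar\gamma(i,j)-C_p|K_{ij}|^2\big)\le0.$$
The minimax theorem exchanges the two operations and gives (11). ∎

**Remark.** A Hermitian kernel with $0\preceq K\preceq I$ is the upper-left block of the projection
$$\begin{pmatrix}K&\sqrt{K-K^2}\\ \sqrt{K-K^2}&I-K\end{pmatrix}.$$
Place all the added indices at a base point $o$. Then (10) holds for this kernel too, provided that mass may be created or removed at $o$ and the energy is increased by $2\sum_i(K-K^2)_{ii}\,d(i,o)^p$.

### 4.4 Variance and Convergence

**Theorem 11.** *Let $K$ be a projection of rank $b$, and put $C=2\min(C_2,H_b)$. There is a random stratification of $\pi$ into exactly $b$ strata, whose law depends only on $K$, such that*
$$\mathbb E\,V_{\rm str}(\mathbf w)\le C\,V_{\rm dpp}(\mathbf w)\tag{14}$$
*for every objective and every $\mathbf w$. At a given $\mathbf w$, Algorithm 1 with $d(i,j)=\|\mathbf y_i-\mathbf y_j\|$ also achieves (14). If $\pi_i=b/n$ for all $i$ and $b$ divides $n$, the strata can be taken to be disjoint sets of size $n/b$, each sampled uniformly.*

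*Proof.* Use either the rule in (11) with $p=2$ or the plan of Section 3.2, whichever has the smaller constant. Its expected quadratic cost is at most $C\,V_{\rm dpp}$, so Proposition 1 gives (14). The optimal plan in Algorithm 1 costs no more.

In the last case, multiply the plans by $n/b$. They then have integer row sums $n/b$ and column sums one. By integrality of the transportation polytope, each plan is a mixture of partitions into $b$ sets of equal size. Drawing from this mixture preserves the expected transport cost in every metric. ∎

In the last case, it follows that the smallest value of the surrogate of Liu *et al.* over $b$ equal strata is at most $C\,V_{\rm dpp}$ for every such DPP. No separation of the gradients is needed.

**Corollary 12.** *Suppose that $f$ is convex and that $\|\nabla f\|\le M$ and $V_{\rm dpp}\le v^2$ on $\Omega$. Suppose also that $\|\mathbf w^0-\mathbf w^*\|\le R$ for a minimizer $\mathbf w^*$. Run $T$ steps of projected SGD with step size $\eta=R/\sqrt{T(M^2+Cv^2)}$, drawing fresh strata from Theorem 11 at each step. The average $\bar{\mathbf w}$ of $\mathbf w^0,\dots,\mathbf w^{T-1}$ satisfies*
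$$\mathbb E f(\bar{\mathbf w})-f(\mathbf w^*)\le R\sqrt{(M^2+Cv^2)/T}.$$

*Proof.* Given the past, each estimate is unbiased and has second moment at most $M^2+Cv^2$. Hence
$$\mathbb E\|\mathbf w^{t+1}-\mathbf w^*\|^2\le\mathbb E\|\mathbf w^t-\mathbf w^*\|^2-2\eta\,\mathbb E\big(f(\mathbf w^t)-f(\mathbf w^*)\big)+\eta^2(M^2+Cv^2).$$
Sum over $t$ and use convexity. ∎

## 5 Examples

### 5.1 Continuous Ensembles

**Corollary 13.** *Let $\nu$ be a finite Borel measure on a compact metric space, and let $K$ be the kernel of a rank-$b$ orthogonal projection in $L^2(\nu)$. Its DPP satisfies*
$$\mathbb E\,W_p^p\big(\delta_S,K(x,x)\nu(dx)\big)\le C_p\iint d(x,y)^p|K(x,y)|^2\,\nu(dx)\nu(dy).$$

*Proof.* Let $\mathcal H$ be the range of $K$. Partition the space into finitely many Borel sets $A_l$ of diameter at most $\varepsilon$. Choose an orthonormal basis of each space $\mathbf 1_{A_l}\mathcal H$, and locate its elements at one point of $A_l$. These bases together span a space containing $\mathcal H$, so they represent $K$ by a finite projection matrix.

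In both processes, the counts in the sets $A_l$ have generating function $\det\big(\sum_lz_lK\mathbf 1_{A_l}K|_{\mathcal H}\big)$. The squared matrix entries between $A_l$ and $A_k$ sum to $\int_{A_l}\int_{A_k}|K|^2$. Discretization changes both $W_p$ and the $p$-th root of the energy by at most $2\varepsilon b^{1/p}$. Apply Theorem 10 and let $\varepsilon\to0$. ∎

For example, the spherical ensemble has $|K(x,y)|^2=b^2(1-\|x-y\|^2/4)^{b-1}$ with respect to normalized area $\nu$ on the unit sphere in $\mathbb R^3$. Under $\nu\otimes\nu$, the quantity $\|x-y\|^2/4$ is uniform on $[0,1]$. One beta integral gives, for chordal distance and every $p\ge1$,
$$\mathbb E\,W_p^p(\delta_S/b,\nu)\le C_p\,2^p\,\Gamma(1+p/2)\,b^{-p/2}.$$
This is the best order possible for any $b$ points on the sphere.

### 5.2 Sharpness and the Role of Determinants

Inequality (10) is sharp up to its constant. Let $K$ be block-diagonal with rank-one blocks, and let distances between blocks exceed all distances within them. Optimal plans then stay within blocks, and $\mathbb E\,W_p^p(\delta_S,\pi)=\mathcal E_p(d)$.

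The energy depends only on the covariances of the sample. Even so, negative covariances alone do not suffice for (10).

**Proposition 14.** *For infinitely many $b$, there are a finite metric space and a random $b$-subset $S$ with pairwise nonpositive covariances such that, for all $p\ge1$,*
$$\sum_{i\ne j}\big|\operatorname{Cov}(\mathbf 1_{i\in S},\mathbf 1_{j\in S})\big|\,d(i,j)^p\le\frac13,\qquad\mathbb E\,W_p^p(\delta_S,\mathbb E\delta_S)\ge\frac{c\log b}{\log\log b},$$
*where $c>0$ is an absolute constant.*

*Proof.* Let $b=2^m$. By Hoeffding's inequality and a union bound, some list of $\Delta=O(m)$ elements of $\mathbb Z_2^m$ gives every nontrivial character $\chi$ an average in $[-\frac12,\frac12]$; compare Alon and Roichman [1994]. Let $d$ be the distance in the resulting Cayley graph and $L$ its normalized Laplacian. The nontrivial eigenvalues $\lambda_\chi$ of $L$ lie in $[\frac12,\frac32]$.

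Define a random vector $Z$ on the vertices as follows.

- With probability $\frac1{12}$, let $Z=\delta_u-\delta_v$ for independent uniform vertices $u,v$.
- For each nontrivial $\chi$, with probability $(\lambda_\chi-\frac12)/(3b^2)$, let $Z=\pm\chi$ with a fair sign.
- Otherwise, let $Z=0$.

Then $Z$ has mean zero, entries in $\{0,\pm1\}$, and coordinate sum zero. If $\Pi$ is the projection orthogonal to the constants, then
$$\mathbb E\,ZZ^\top=\frac{\Pi}{6b}+\frac{L-\Pi/2}{3b}=\frac L{3b}.$$

Place two indices at every vertex $u$, and select $1+Z_u$ of them uniformly, independently across vertices given $Z$. The sample has size $b$ and inclusion probabilities $\frac12$. Two indices at the same vertex are both selected with probability $\Pr(Z_u=1)\le\frac14$. Indices at distinct vertices $u,v$ have covariance $L_{uv}/(12b)\le0$. This covariance vanishes unless $d(u,v)=1$, and summing gives the first bound.

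When $Z=\delta_u-\delta_v$, we have $W_p^p\ge W_1=d(u,v)$, because all distances are integers. A ball of radius $r$ has at most $(\Delta+1)^r$ vertices. Hence $\mathbb E\,d(u,v)$ is at least a constant times $m/\log m$, which gives the second bound. ∎

## 6 Conclusion

A projection DPP is exactly a dependent stratified sample, and its covariances control the cost of transporting it to its mean in every metric. One determinantal draw followed by one balanced assignment therefore produces strata whose expected variance is within a universal factor of the DPP's.

The constants $C_p$ for $p>1$ are very large, so Proposition 2 gives the better numerical guarantee at practical batch sizes. The labeling in Theorem 4 and the universal rule in (11) are existence results, whereas Algorithm 1 and the construction of Section 3.2 run in polynomial time. We have not proved (10) for general strongly Rayleigh samplers of fixed size, such as $k$-DPPs, and we leave that question open.

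## References

[Ajtai *et al.*, 1984] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

[Alon and Roichman, 1994] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5, 1994.

[arXiv:2612.29069, 2026] Equidistribution of point processes on compact manifolds for $p$-Wasserstein metrics. arXiv:2612.29069, 2026.

[Bardenet *et al.*, 2021] R. Bardenet, S. Ghosh, and M. Lin. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. In *NeurIPS*, 2021.

[Borda *et al.*, 2024] B. Borda, P. Grabner, and R. Matzke. Riesz energy, $L^2$ discrepancy, and optimal transport of determinantal point processes on the sphere and the flat torus. *Mathematika*, 70, 2024.

[Butez *et al.*, 2024] R. Butez, S. Dallaporta, and D. García-Zelada. On the Wasserstein distance between a hyperuniform point process and its mean. arXiv preprint, 2024.

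[Charikar *et al.*, 2002] M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences*, 65, 2002.

[Hough *et al.*, 2006] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

[Huesmann and Leblé, 2024] M. Huesmann and T. Leblé. The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes. arXiv preprint, 2024.

[Jalowy, 2023] J. Jalowy. The Wasserstein distance to the circular law. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 59, 2023.

[Kostlan, 1992] E. Kostlan. On the spectra of Gaussian matrices. *Linear Algebra and its Applications*, 162–164, 1992.

[Lachièze-Rey and Yogeshwaran, 2024] R. Lachièze-Rey and D. Yogeshwaran. Hyperuniformity and optimal transport of point processes. arXiv preprint, 2024.

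[Liu *et al.*, 2020] W. Liu, H. Qian, C. Zhang, Z. Shen, J. Xie, and N. Zheng. Accelerating stratified sampling SGD by reconstructing strata. In *IJCAI*, 2020.

[Lyons, 2003] R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 2003.

[Møller and O'Reilly, 2021] J. Møller and E. O'Reilly. Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness. *Journal of Applied Probability*, 58, 2021.

[Monaco *et al.*, 2018] D. Monaco, G. Panati, A. Pisante, and S. Teufel. Optimal decay of Wannier functions in Chern and quantum Hall insulators. *Communications in Mathematical Physics*, 359, 2018.

[Mulmuley *et al.*, 1987] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[Peyre, 2018] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24, 2018.

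[Tran *et al.*, 2026] H.-S. Tran, P. Gupta, R. Bardenet, and S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127, 2026.

[Zhang *et al.*, 2017] C. Zhang, H. Kjellström, and S. Mandt. Determinantal point processes for mini-batch diversification. arXiv:1705.00607, 2017.

[Zhang *et al.*, 2019] C. Zhang, C. Öztireli, S. Mandt, and G. Salvi. Active mini-batch sampling using repulsive point processes. In *AAAI*, 2019.

[Zhao and Zhang, 2014] P. Zhao and T. Zhang. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.
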